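\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\V}{{\mathsf{FP}}}
\newcommand{\T}{{\mathsf{TP}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\Pro}{{\mathbb{P}}}
\newcommand{\sfdp}{\mathrm{SFDP}}
\newcommand{\sev}{\mathrm{SEV}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\lla}{\mathcal{L}_{\lambda}}

\begin{document}
\title{Near optimality of scaled step-up procedures for independent tests under moment constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The step-up procedures with thresholds $\alpha i^\gamma/m$ lead from the Bonferroni procedure ($\gamma=0$) to that of Benjamini and Hochberg ($\gamma=1$). Under independence they bound every moment of $\V/R^\gamma$, where $\V$ is the number of false rejections among $R$ rejections. We ask for which moment they are the most powerful way of doing so. In the independent two-groups model with a decreasing alternative density, we compare them with all procedures that obey the same bound on the scaled factorial moment of order $\kappa$, including those that know the model. The step-up procedure is asymptotically most powerful for all such alternatives if and only if $\gamma\leq 1-1/\kappa$, and in that range we bound its deficit for every $m$. For $\gamma=1/2$, $\kappa=2$, $\alpha\leq 0.15$ and Gaussian shift alternatives, no competitor gains more than three expected true discoveries, whatever the number of tests, the proportion of nulls and the distribution of the effects. For $1-1/\kappa<\gamma<1$ and a fixed Gaussian model, we find the exact asymptotics of the optimum, which exceeds the yield of the step-up procedure by a power of $m$.
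\end{abstract}

\section{Introduction}
A multiple comparison procedure applied to $m$ hypotheses returns $R$ rejections, of which $\V$ are false and $\T$ are true. \cite{Mesk2011} proposed to judge it by the Scaled False Discovery Proportion $\sfdp=\V/s(R\vee1)$, where $s$ is non-decreasing, and by its mean, the Scaled Expected Value (SEV). For independent tests with a proportion $\pi_0$ of true nulls, the step-up procedure $\SU_s$ with thresholds $\alpha s(i)/m$ has $\sev=\pi_0\alpha$. The choice $s(i)=i^\gamma$ gives a family $\SU_\gamma$, whose end points are the Bonferroni procedure and the linear step-up (LSU) procedure of \cite{BH1995}. \cite{Mesk2013} compared the members of this family with one another, and their simulations led them to recommend $\gamma=1/2$ as a default. They also computed all the moments of the SFDP.

Each of these moments is an error rate in its own right, so one procedure controls infinitely many error rates. For which of them, if any, is it the best procedure?

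The two end points suggest opposite answers. Under a bound on $\E[\V]$, a fixed likelihood ratio threshold is optimal \citep{Spjotvoll1972}. Under a bound on the false discovery rate (FDR), the optimal rule has a data-dependent threshold \citep{Heller2021}. \cite{Nie2023} showed that it is asymptotically a lottery between two thresholds, and that the LSU procedure can lose to a lottery that ignores the data. They also showed that LSU with known $\pi_0$ becomes optimal when the constraint is placed on the false discovery proportion with probability tending to one, or on $\E[\V]/\E[R]$ as in \cite{Sun2007}. Those are limit theorems for a fixed model, accurate to $o(m)$ discoveries. Other optimality results for stepwise procedures concern worst cases or restricted classes of competitors \citep{Lehmann2005,Finner2009,Li2026}.

We answer the question for independent tests with a decreasing alternative density. The procedure $\SU_\gamma$ is asymptotically optimal for the moment of order $\kappa$, over all such alternatives, exactly when
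\[
\gamma\leq 1-\frac1\kappa .
\]
For factorial moments the positive result is non-asymptotic. The deficit in expected true discoveries is at most of the order of one plus the square root of their number. For Gaussian shifts and thresholds below $0.15$ it is bounded by a constant. The competitors may randomize, may know all the parameters, and need to respect the constraint only in the true model. We know of no earlier bound of this kind for a step-up procedure with non-constant thresholds. The result also gives the exponent $1/2$ a precise status: it is the most liberal choice that is optimal for the second moment.

Section~\ref{sec:crit} defines the optimization problem. Section~\ref{sec:opt} proves near optimality, first for general scaling functions and then for powers and Gaussian statistics. Section~\ref{sec:above} treats the exponents above the critical value. Section~\ref{sec:ext} extends the results to ordinary moments and to a fixed configuration of unequal effects.

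\section{Optimality under moment constraints}\label{sec:crit}
Until Section~\ref{sec:cond} we work in the unconditional independent model \citep{Efron2001}. There are $m\geq2$ independent pairs $(H_i,p_i)$. With probability $\pi_0\in(0,1)$ the hypothesis $H_i$ is a true null and $p_i$ is uniform. With probability $\pi_1=1-\pi_0$ it is an alternative and $p_i$ has a non-increasing density $f$, with c.d.f.\ $F$. We put $G(u)=\pi_0u+\pi_1F(u)$. Both $F$ and $G$ are concave, so $F(u)/u$ and $G(u)/u$ are non-increasing. A procedure is any rule, possibly randomized, that selects a rejection set from the p-values.

The scaling function $s$ is continuous and non-decreasing on $[0,m]$, and positive on $(0,m]$. We write $t(r)=\alpha s(r)/m$ and always assume $t(m)\leq1$. If $N(u)$ counts the p-values in $[0,u]$, then $\SU_s$ makes
\[
R=\max\{r\in\{0,\ldots,m\}:N(t(r))\geq r\}
\]
rejections, namely those with $p_i\leq t(R)$. Its expected number of true discoveries is denoted by $\Pi$.

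\subsection{A family of constraints}
For an integer $\kappa\geq1$, let $(x)_\kappa=x(x-1)\cdots(x-\kappa+1)$ and
\[
\sev^{(\kappa)}=\E\left[\frac{(\V)_\kappa}{s(R\vee1)^\kappa}\right].
\]
This is the SEV when $\kappa=1$. For $\kappa=2$ and $s(r)=\sqrt r$ it is $\E[\V(\V-1)/(R\vee1)]$. For $\kappa=2$ and $s(r)=r$ it resembles the pairwise FDR of \cite{Sarkar2008}.

The following identities come from the standard leave-out argument behind the moment formulas of \cite{Ferreira2006}, \cite{Roquain2011} and \cite{Ditzhaus2019}. Let $R_j\geq j$ be the number of rejections of $\SU_s$ after $p_1,\ldots,p_j$ have been replaced by zero.

\begin{lemma}\label{lem:id}
For the procedure $\SU_s$, any $1\leq j\leq m$ and any function $h$,
\[
\E[(\V)_j\,h(R)]=(m)_j\,\E\big[\{\pi_0t(R_j)\}^j\,h(R_j)\big].
\]
The same holds for $\T$ with $\pi_1F(t(R_j))$ inside the braces, and for $R$ with $G(t(R_j))$.
\end{lemma}

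\begin{proof}
We have $R\leq R_j$. Hence, if the first $j$ hypotheses are rejected, then $p_1,\ldots,p_j\leq t(R_j)$. Conversely, if these inequalities hold, the replacement does not change $N(t(R_j))$, so $R=R_j$ and the first $j$ hypotheses are rejected. Now use that $R_j$ is independent of the first $j$ pairs, and sum over ordered $j$-tuples of distinct indices.
\end{proof}

Taking $h(r)=s(r\vee1)^{-\kappa}$ shows that $\SU_s$ has
\begin{equation}\label{eq:control}
\sev^{(\kappa)}=(m)_\kappa(\pi_0\alpha/m)^\kappa\leq(\pi_0\alpha)^\kappa
\end{equation}
for every $\kappa$ and every $F$. With a fixed number $m_0$ of true nulls, the same argument gives the value $(m_0)_\kappa(\alpha/m)^\kappa$.

We call a procedure \emph{feasible} if $\sev^{(\kappa)}\leq(\pi_0\alpha)^\kappa$ in the true model, and we define
\[
\Opt_\kappa=\sup\{\E[\T]:\text{the procedure is feasible}\}.
\]
By \eqref{eq:control}, $\Pi\leq\Opt_\kappa$. For fixed $\alpha\in(0,1)$, we say that $\SU_\gamma$ is \emph{asymptotically most powerful} of order $\kappa$ if $\Pi/\Opt_\kappa\to1$ along every sequence of models $(m,\pi_0,F)$ with $\Pi\to\infty$.

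\subsection{Choice of the order $\kappa$}\label{sec:choice}
A simple competitor, used by \cite{Nie2023} for the FDR, indicates how $\kappa$ and $\gamma$ should be related. It ignores the data, rejects everything with probability $t(m)^\kappa$, and otherwise rejects nothing. Its $\sev^{(\kappa)}$ is exactly that of $\SU_s$. When $s(r)=r^\gamma$, it has
\begin{equation}\label{eq:lottery}
\E[\T]=\pi_1\alpha^\kappa m^{1-\kappa(1-\gamma)} .
\end{equation}
This stays bounded as $m$ grows exactly when $\gamma\leq1-1/\kappa$. We will see that once this lottery is harmless, all other competitors are harmless too.

We call $s$ \emph{$\kappa$-concave} if $s^{\kappa/(\kappa-1)}$ is concave. For $\kappa=1$ this is to mean that $s$ is constant. The power $r^\gamma$ is $\kappa$-concave if and only if $\gamma\leq1-1/\kappa$. If $s$ is $\kappa$-concave and $Y\geq0$ vanishes on $\{R=0\}$, the inequalities of H\"older and Jensen give, for any procedure,
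\begin{equation}\label{eq:holder}
\E[Y]\leq\left(\E\left[\frac{Y^\kappa}{s(R\vee1)^\kappa}\right]\right)^{1/\kappa}s(\E[R]).
\end{equation}

\section{Nearly optimal procedures}\label{sec:opt}
\subsection{General results}
We say that $s$ has \emph{index at most $\gamma$} if $s(cr)\leq c^\gamma s(r)$ for $c\geq1$. A $\kappa$-concave function has index at most $1-1/\kappa$. Throughout this subsection $s$ has index at most $\gamma$, where $0\leq\gamma<1$.

The function $\mu(r)=mG(t(r))$ then has index at most $\gamma$ as well. Thus $\mu(r)/r$ decreases strictly from $+\infty$ to $\mu(m)/m\leq1$, and there is a unique $r^*\in(0,m]$ with $\mu(r^*)=r^*$. Put
\[
u^*=t(r^*),\qquad v^*=m\pi_0u^*,\qquad y^*=m\pi_1F(u^*).
\]
Then $v^*$ and $y^*$ are the expected numbers of false and true rejections at the fixed threshold $u^*$, and $r^*=v^*+y^*$. This is the limiting threshold of \cite{Genovese2002}, in the scaled form given by \cite{Mesk2013}, at level $\pi_0\alpha$. Finally, let
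\[
B=2\quad\text{if }\gamma\leq1/2,\qquad B=10/(1-\gamma)^2\quad\text{if }\gamma>1/2.
\]

\begin{theorem}\label{thm:main}
Let $s$ be $\kappa$-concave, with index at most $\gamma<1$. In the unconditional independent model, for every $m$, $\pi_0$ and concave $F$,
\[
y^*-\frac{\gamma}{1-\gamma}\sqrt{By^*}\;\leq\;\Pi\;\leq\;\Opt_\kappa\;\leq\;y^*+\frac{\kappa-1}{1-\gamma}.
\]
In particular, $\SU_\gamma$ is asymptotically most powerful of order $\kappa$ if $\gamma\leq1-1/\kappa$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Take any feasible procedure. Given the p-values and the randomization, the hypotheses are true nulls independently, with probabilities $\ell_i=\pi_0/(\pi_0+\pi_1f(p_i))$. We trim the rejection set by removing the $\kappa-1$ members with the largest $\ell_i$, or all members if $R<\kappa$. Let $L$ be the sum of the $\ell_i$ over the trimmed set.

The conditional mean of $(\V)_\kappa$ is the sum of $\ell_{i_1}\cdots\ell_{i_\kappa}$ over ordered tuples of distinct rejected indices. Summing over one index at a time, each sum omits at most $\kappa-1$ rejections and is therefore at least $L$. It follows that
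\begin{equation}\label{eq:trim}
\E\left[L^\kappa/s(R\vee1)^\kappa\right]\leq(\pi_0\alpha)^\kappa .
\end{equation}

Let $u_i$ be the probability that the trimmed procedure rejects $H_i$, given that $H_i$ is a true null. The other p-values are independent of $(H_i,p_i)$, so by the Neyman--Pearson lemma its power for $H_i$ is at most $F(u_i)$. Let $u$ be the average of the $u_i$ and let $\bar r=\E[R]$. By concavity,
\begin{equation}\label{eq:np}
\E[L]=m\pi_0u,\quad \E[\T]\leq m\pi_1F(u)+\kappa-1,\quad \bar r\leq mG(u)+\kappa-1 .
\end{equation}
From \eqref{eq:holder} and \eqref{eq:trim} we obtain $u\leq t(\bar r)$, and hence $\bar r\leq\mu(\bar r)+\kappa-1$.

If $\bar r\leq r^*$, then $u\leq u^*$. If $\bar r>r^*$, then
\[
\mu(\bar r)\leq r^*(\bar r/r^*)^\gamma\leq r^*+\gamma(\bar r-r^*),
\]
which gives $\bar r-r^*\leq(\kappa-1)/(1-\gamma)$. Moreover, in this case $m\pi_1F(u)-y^*\leq\mu(\bar r)-r^*\leq\gamma(\bar r-r^*)$. In both cases
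\begin{equation}\label{eq:Fu}
m\pi_1F(u)\leq y^*+\frac{\gamma(\kappa-1)}{1-\gamma},
\end{equation}
and the bound follows from \eqref{eq:np}.
\end{proof}

For the lower bound we must show that the step-up procedure finds $u^*$ without knowing the model.

\begin{lemma}\label{lem:tail}
For $\SU_s$ and $1/2\leq z<1$,
\[
\Pro(R<zr^*)\leq\frac{2}{(1-\gamma)^2(1-z)^2r^*}.
\]
\end{lemma}

\begin{proof}
Let $x=zr^*$. If $N(t(x))\geq x$, then $N(t(\lceil x\rceil))\geq\lceil x\rceil$ and so $R\geq x$. The variable $N(t(x))$ is a sum of independent indicators with mean $\mu(x)\geq z^\gamma r^*>x$. Since $a/(a-x)^2$ decreases in $a>x$, Chebyshev's inequality gives
\[
\Pro(R<x)\leq\frac{\mu(x)}{(\mu(x)-x)^2}\leq\frac{1}{r^*z^\gamma(1-z^{1-\gamma})^2}.
\]
It remains to use $z^\gamma\geq1/2$ and $1-z^{1-\gamma}\geq(1-\gamma)(1-z)$.
\end{proof}

The next lemma bounds both the mean of a ratio and the mean of its reciprocal. Together the two bounds force the ratio to be close to one.

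\begin{lemma}\label{lem:W}
Let $W=\mu(R_1)/R_1$ and $\xi=\log(t(R_1)/u^*)$. Then
\[
\E[W]\leq1,\qquad \E[1/W]\leq1+\frac{B}{r^*},\qquad \E[\xi^2]\leq\frac{\gamma^2}{(1-\gamma)^2}\,\frac{B}{r^*}.
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:id} to $R$ three times, always with $h(0)=0$. With $j=1$ and $h(r)=1/r$, it gives $\E[W]=\Pro(R\geq1)\leq1$. The choices $j=1$, $h(r)=(r-1)/\mu(r)^2$ and $j=2$, $h(r)=1/\mu(r)^2$ have the same left-hand side. Equating the right-hand sides gives
\[
\E\left[\frac{R_1-1}{\mu(R_1)}\right]=\frac{m-1}{m}.
\]
The second claim therefore follows from $\E[r^*/\mu(R_1)]\leq B$, which we now prove.

Put $Z=R_1/r^*$, so that $r^*/\mu(R_1)\leq\max(1,Z^{-\gamma})$. Suppose $\gamma\leq1/2$. When $Z<1$ we have $Z^{-\gamma}\leq Z^{\gamma-1}\leq W$, and hence $\E[r^*/\mu(R_1)]\leq1+\E[W]\leq2$. Suppose $\gamma>1/2$. If $r^*\leq1$, then $Z\geq1$ and there is nothing to prove. Otherwise $\mu(R_1)\geq\mu(1)\geq1$, and Lemma~\ref{lem:tail} with $R_1\geq R$ yields
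\[
\E[r^*/\mu(R_1)]\leq2+r^*\,\Pro(Z<1/2)\leq2+8/(1-\gamma)^2\leq B .
\]

Since $(\log w)^2\leq w+1/w-2$, the first two claims give $\E[(\log W)^2]\leq B/r^*$. The index condition gives $|\xi|\leq\gamma|\log Z|$ and $|\log W|\geq(1-\gamma)|\log Z|$. This proves the third claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
By Lemma~\ref{lem:id},
\begin{equation}\label{eq:power}
\Pi=y^*\,\E\left[F(u^*e^\xi)/F(u^*)\right].
\end{equation}
The ratio is at least $\min(1,e^\xi)\geq1-|\xi|$. Apply Lemma~\ref{lem:W} and $y^*\leq r^*$.
\end{proof}

The benchmark is stable in the level. Replace $\alpha$ by $c\alpha$, where $c\geq1$ and $ct(m)\leq1$. The new fixed point $r\geq r^*$ satisfies $r/r^*\leq c(r/r^*)^\gamma$, and the threshold is multiplied by at most $c(r/r^*)^\gamma\leq c^{1/(1-\gamma)}$. Hence
\begin{equation}\label{eq:level}
y^*(c\alpha)\leq c^{1/(1-\gamma)}\,y^*(\alpha).
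\end{equation}
For instance, if $t(m)\leq\pi_0$, granting the competitors the nominal bound $\alpha^\kappa$ multiplies the term $y^*$ in the upper bound by at most $\pi_0^{-1/(1-\gamma)}$. This factor is close to one in sparse problems.

\subsection{A particular case}
Let $s(r)=r^\gamma$. By \emph{Gaussian alternatives} we mean that the test statistic is $\mathcal N(0,1)$ under the null and $\mathcal N(\Delta,1)$ under the alternative, where each alternative draws its effect $\Delta$ independently from an arbitrary distribution. The p-values are either one-sided, with $\Delta\geq0$, or two-sided. In both cases $F$ is concave.

\begin{theorem}\label{thm:gauss}
Let $\gamma\leq1-1/\kappa$ and $\alpha m^{\gamma-1}\leq0.15$. In the unconditional independent model with Gaussian alternatives, $\SU_\gamma$ satisfies
\[
\Opt_\kappa-\Pi\leq\frac{\kappa-1}{1-\gamma}+\frac{B\gamma^2}{4(1-\gamma)^3}.
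\]
For $\gamma=1/2$ and $\kappa=2$, the right-hand side equals $3$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} we may assume $\gamma>0$, and it is enough to show
\begin{equation}\label{eq:gausslow}
\Pi\geq y^*-\frac{B\gamma^2}{4(1-\gamma)^3}.
\end{equation}
Let $\bar\Phi=1-\Phi$ and let $\nu=\varphi/\bar\Phi$ be the Gaussian hazard rate. It satisfies $0<\nu'<1$ on the real line \citep{Sampford1953}, and $\nu(1)>3/2$.

Define $z$ by $e^x=\bar\Phi(z)$ in the one-sided case and by $e^x=2\bar\Phi(z)$ in the two-sided case. Then $dx/dz=-\nu(z)$, and $z\geq1$ when $e^x\leq0.15$. On this range, for every real $\Delta$,
\[
\frac{d^2}{dx^2}\log\bar\Phi(z-\Delta)=-\frac{\nu'(z-\Delta)}{\nu(z)^2}+\frac{\nu(z-\Delta)\nu'(z)}{\nu(z)^3}\geq-\frac12 .
\]
Thus $e^{x^2/4}\bar\Phi(z-\Delta)$ is log-convex in $x$. Sums and mixtures preserve log-convexity, so $e^{x^2/4}F(e^x)$ and $e^{x^2/4}G(e^x)$ are log-convex on the same range. Taking tangents to their logarithms at $\log u^*$, we get
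\begin{equation}\label{eq:tangent}
\log\frac{F(u^*e^\xi)}{F(u^*)}\geq a\xi-\frac{\xi^2}{4},\qquad
\log\frac{G(u^*e^\xi)}{G(u^*)}\geq b\xi-\frac{\xi^2}{4}.
\end{equation}
Here $a=u^*F'(u^*)/F(u^*)$ and $b=u^*G'(u^*)/G(u^*)$ lie in $[0,1]$ by concavity.

Since $R_1=r^*e^{\xi/\gamma}$, the second inequality says that $\log W\geq-(1/\gamma-b)\xi-\xi^2/4$. But $\E[\log W]\leq\log\E[W]\leq0$, and therefore
\[
\E[\xi]\geq-\frac{\gamma}{4(1-\gamma)}\,\E[\xi^2].
\]
Inserting the first inequality of \eqref{eq:tangent} in \eqref{eq:power} gives
\[
\frac{\Pi}{y^*}\geq1+a\,\E[\xi]-\frac{\E[\xi^2]}{4}\geq1-\frac{\E[\xi^2]}{4(1-\gamma)}.
\]
Lemma~\ref{lem:W} and $y^*\leq r^*$ now yield \eqref{eq:gausslow}.
\end{proof}

The theorem extends to the loss $\lla=\lambda\E[\V]-\E[\T]$ of \cite{Mesk2013}. Let $\lambda^*=\pi_1f(u^*)/\pi_0$ be the price for which $u^*$ is the Bayes threshold. For one-sided tests with a common effect, this is their price $\lambda(\Delta)$ at level $u^*$, multiplied by the prior odds.

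\begin{corollary}
Under the assumptions of Theorem~\ref{thm:gauss}, let $\gamma=1/2$ and $\kappa=2$. For every $\lambda\in[0,\lambda^*]$, the loss $\lla$ of $\SU_{1/2}$ exceeds that of any feasible procedure by at most $5$.
\end{corollary}

\begin{proof}
By \eqref{eq:np}, a feasible procedure has $-\lla\leq1+m\pi_1F(u)-\lambda m\pi_0u$. This expression is non-decreasing in $u\leq u^*$, and for $u>u^*$ we use \eqref{eq:Fu}. Hence $-\lla\leq y^*-\lambda v^*+2$.

For $\SU_{1/2}$ we have $\Pi\geq y^*-1$ by \eqref{eq:gausslow}, and $\E[\V]=v^*\E[X]$ with $X=e^\xi$. Put $g(x)=G(u^*x)/G(u^*)$, so that $1/W=X^2/g(X)$. By the Cauchy--Schwarz inequality and the concavity of $g$,
\[
(\E[X])^2\leq\E[1/W]\,\E[g(X)]\leq(1+2/r^*)\max(1,\E[X]).
\]
Thus $\E[X]\leq1+2/r^*$. As $\lambda v^*\leq m\pi_1u^*f(u^*)\leq y^*\leq r^*$, we get $\lambda\E[\V]\leq\lambda v^*+2$. So $\SU_{1/2}$ has $-\lla\geq y^*-\lambda v^*-3$.
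\end{proof}

Without smoothness, the square root in Theorem~\ref{thm:main} cannot be removed. To see this we need two facts that will also serve later.

First, consider the rule with a fixed threshold $u$, and let $0\leq\gamma\leq1$. Given $R$, the count $\V$ is binomial with success probability $q=\pi_0u/G(u)$. Using $(R)_\kappa\leq R^\kappa$ and Jensen's inequality,
\begin{equation}\label{eq:fixed}
\sev^{(\kappa)}\leq q^\kappa\,\E\big[(R)_\kappa^{\,1-\gamma}\big]\leq\left(\frac{m\pi_0u}{(mG(u))^\gamma}\right)^\kappa .
\end{equation}
At $u=u^*$ the right-hand side is $(\pi_0\alpha)^\kappa$. Hence $\Opt_\kappa\geq y^*$. For $\gamma\leq1-1/\kappa$, Theorem~\ref{thm:main} therefore determines $\Opt_\kappa$ up to an additive constant, for every concave $F$.

Second, let $S(u)$ count how many of some independent random variables are at most $u$. Let $\bar S(u)=\E[S(u)]$ and $n=\bar S(u_0)$. Then, with an absolute constant $C$,
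\begin{equation}\label{eq:max}
\E\Big[\sup_{u\leq u_0}|S(u)-\bar S(u)|^4\Big]\leq C(n+n^2).
\end{equation}
Indeed, symmetrization bounds the left-hand side by $16$ times the fourth moment of the maximal absolute value of a simple random walk with $S(u_0)$ steps. By Doob's inequality this is at most $C\,\E[S(u_0)^2]$.

\begin{proposition}
Fix $0<\gamma\leq1-1/\kappa$, $\alpha\in(0,1)$ and $\pi_0=1/2$. There is $c>0$ such that, for every large $m$, some concave $F$ has $y^*=m/2$ and $\Opt_\kappa-\Pi\geq c\sqrt{y^*}$.
\end{proposition}

\begin{proof}
The function $D(r)=r-\alpha r^\gamma/2$ increases on $[1,m]$ with slope at most one. Solve $D(r)=m/2$, and let $F$ be uniform on $[0,t(r)]$. Then $r^*=r$ and $y^*=m/2$.

Let $M$ be the number of alternatives and let $S$ count the null p-values. We have $R_1\leq1+M+S(t(R_1))$. By \eqref{eq:max} with $u_0=t(m)$, this gives $D(R_1)\leq M+O_P(m^{\gamma/2})$. By the central limit theorem, $\Pro(M\leq m/2-2\sqrt m)$ has a positive limit. So $R_1\leq r^*-\sqrt m$ with probability bounded away from zero. Now \eqref{eq:power} reads $\Pi=y^*\,\E[\min(1,(R_1/r^*)^\gamma)]$, and the claim follows from $\Opt_\kappa\geq y^*$.
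\end{proof}

\section{Exponents above the critical value}\label{sec:above}
We keep $s(r)=r^\gamma$ and write $\theta=\kappa(1-\gamma)$. The remaining range $\gamma>1-1/\kappa$ corresponds to $\theta<1$. It contains the SEV itself for every $\gamma>0$.

\begin{theorem}\label{thm:above}
Fix $\alpha,\pi_0\in(0,1)$ and $1-1/\kappa<\gamma\leq1$. Consider the unconditional independent model with one-sided Gaussian tests and a fixed common effect $\Delta>0$, and let $m\to\infty$. Then $\Pi\to\infty$, and the following hold.
\begin{enumerate}
\item[(a)] If $\gamma<1$, then $\Pi=m^{o(1)}$, whereas
\[
\Opt_\kappa\sim\alpha^\kappa\psi^*m^{1-\theta},\qquad
\psi^*=\max_{0<u\leq1}\pi_1F(u)\left(\frac{G(u)^\gamma}{u}\right)^\kappa .
\]
\item[(b)] If $\gamma=1$, then $\limsup_m\Pi/\Opt_\kappa$ tends to zero as $\Delta\to0$.
\end{enumerate}
Consequently, for $0\leq\gamma\leq1$, the procedure $\SU_\gamma$ is asymptotically most powerful of order $\kappa$ if and only if $\gamma\leq1-1/\kappa$.
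\end{theorem}

For $\kappa=1$, part (b) is the phenomenon found by \cite{Nie2023}.

\begin{proof}
(a) As $u\to0$, we have $F(u)/u\to\infty$ and $F(u)/u=\exp\{O(\sqrt{\log(1/u)})\}$. The fixed point satisfies $(r^*)^{1-\gamma}=\alpha G(u^*)/u^*$, and $u^*\leq\alpha m^{\gamma-1}\to0$. Hence $r^*\to\infty$. Then $u^*\geq\alpha/m$, which gives $(r^*)^{1-\gamma}\leq mG(\alpha/m)=m^{o(1)}$. Since $v^*=\pi_0\alpha(r^*)^\gamma$, we have $y^*\sim r^*$. Theorem~\ref{thm:main}, applied with an order larger than $1/(1-\gamma)$, shows that $\Pi\sim y^*$. This proves the claims about $\Pi$.

The function defining $\psi^*$ is $u^{1-\theta-o(1)}$ near zero, so its maximum is attained at some $u$. Use this fixed threshold with probability $\alpha^\kappa m^{-\theta}(G(u)^\gamma/u)^\kappa$, which is below one for large $m$, and otherwise reject nothing. This rule is feasible by \eqref{eq:fixed}, and it has $\E[\T]=\alpha^\kappa\psi^*m^{1-\theta}$.

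For the matching upper bound, fix $\varepsilon\in(0,1/4)$ and $0<\beta<1-\theta$, and put $j_0=\lceil m^{\beta/2}\rceil$. The variables $U_i=G(p_i)$ are independent and uniform. Let $A$ be the event that $U_{(j)}\geq(1-\varepsilon)j/m$ for all $j\geq j_0$. Chernoff's bound gives $\Pro(A^c)\leq me^{-\varepsilon^2j_0/2}=o(1/m)$.

We have $\ell_i=\omega(U_i)$, where $\omega$ is the derivative of the convex function $\pi_0G^{-1}$. Let $\Lambda(r)$ be the sum of the $r$ smallest $\ell_i$. For large $m$ and $m^\beta\leq r\leq m$, define $u_r$ by $mG(u_r)=(1-2\varepsilon)(r+\kappa)$. Since $\omega$ is non-decreasing, on $A$ we have
\[
\Lambda(r)\geq\sum_{j=1}^{r-j_0}\omega\left(\frac{(1-\varepsilon)j}{m}\right)\geq m\pi_0G^{-1}\left(\frac{(1-\varepsilon)(r-j_0)}{m}\right)\geq m\pi_0u_r .
\]
As $G\leq F$, this implies $r-\Lambda(r)\leq(1+4\varepsilon/\pi_1)\,m\pi_1F(u_r)$. By the definitions of $\psi^*$ and $u_r$, we obtain
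\begin{equation}\label{eq:pointwise}
r-\Lambda(r)\leq(1+C\varepsilon)\,\psi^*m^{1-\theta}\left(\frac{\Lambda(r)}{\pi_0(r+\kappa)^\gamma}\right)^\kappa,
\end{equation}
where $C$ depends only on $\kappa$ and $\pi_1$.

Now trim a feasible procedure as in the proof of Theorem~\ref{thm:main}, and let $R'$ be the size of the trimmed set. Then $\E[\T]\leq\kappa-1+\E[R'-L]$, with $L\geq\Lambda(R')$ and $R\leq R'+\kappa$. Applying \eqref{eq:pointwise} on $A\cap\{R'\geq m^\beta\}$, and then \eqref{eq:trim}, gives
\[
\E[\T]\leq\kappa-1+m^\beta+m\Pro(A^c)+(1+C\varepsilon)\,\alpha^\kappa\psi^*m^{1-\theta}.
\]
Let $m\to\infty$ and then $\varepsilon\to0$.

(b) Choose $u<\alpha$ with $G(u)>u/\alpha$. Then $R\geq mu/\alpha$ with probability tending to one, so $\Pi=m\pi_1\E[F(t(R_1))]\to\infty$. On the other hand, $(1-\alpha)R/m=N(t(R))/m-t(R)$. By the Glivenko--Cantelli theorem,
\[
\limsup_m\frac{\Pi}{m}\leq\frac{\sup_u(G(u)-u)}{1-\alpha},
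\]
which tends to zero with $\Delta$. By \eqref{eq:lottery}, $\Opt_\kappa\geq\pi_1\alpha^\kappa m$ for every $\Delta$.
\end{proof}

\section{Ordinary moments of the SFDP and the conditional model}\label{sec:ext}
\subsection{Ordinary moments}
The critical exponent is the same for the moments $\E[\sfdp^\kappa]$ computed by \cite{Mesk2013}. Let $\Opt'_\kappa$ be the supremum of $\E[\T]$ over the procedures whose $\E[\sfdp^\kappa]$ does not exceed that of $\SU_\gamma$.

\begin{corollary}
Fix $\kappa$ and $\alpha,\pi_0,\gamma\in(0,1)$ in the unconditional independent model. If $\gamma\leq1-1/\kappa$, then $\Pi/\Opt'_\kappa\to1$ along every sequence $(m,F)$ with $F$ concave and $y^*\to\infty$. If $\gamma>1-1/\kappa$, then $\Pi/\Opt'_\kappa\to0$ in the model of Theorem~\ref{thm:above}.
\end{corollary}

\begin{proof}
Expand $\V^\kappa$ in falling factorials, with Stirling numbers of the second kind as coefficients. For $\SU_\gamma$, Lemma~\ref{lem:id} gives
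\[
\E[\sfdp^\kappa]=\sum_{j=1}^{\kappa\wedge m}\genfrac{\{}{\}}{0pt}{}{\kappa}{j}(m)_j\left(\frac{\pi_0\alpha}{m}\right)^j\E\big[R_j^{-\gamma(\kappa-j)}\big].
\]
In both cases $m\geq r^*\to\infty$. By Lemma~\ref{lem:tail}, $R_j\to\infty$ in probability, so the sum tends to $(\pi_0\alpha)^\kappa$.

In the first case, fix $c>1$. Since $(\V)_\kappa\leq\V^\kappa$, all competitors are eventually feasible at level $c\alpha$. Apply Theorem~\ref{thm:main} and \eqref{eq:level}, and let $c\to1$. In the second case, reject everything with probability $(\pi_0\alpha)^\kappa m^{-\theta}/2$. This rule is eventually a competitor, and its $\E[\T]$ is of order $m^{1-\theta}$.
\end{proof}

\subsection{A fixed configuration of effects}\label{sec:cond}
Suppose now that there are exactly $m_0\geq1$ true nulls and $m_1\geq1$ alternatives. The p-values are independent, the null ones are uniform, and the alternatives have non-increasing densities $f_1,\ldots,f_{m_1}$, which may all differ. Let $F$ be the average of their c.d.f.s, let $\pi_0=m_0/m$, and define $r^*,u^*,v^*,y^*$ as before. A competitor may know all the densities. To keep it from knowing which hypotheses are null, we require it to be equivariant under permutations of the hypotheses.

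\begin{theorem}
In this model, let $s$ be $\kappa$-concave and let $n=\min(v^*,y^*)$. Then $\SU_s$ is feasible, and every feasible equivariant procedure satisfies
\[
\Pi\geq\left(1-C_\kappa/\sqrt n\right)\E[\T],
\]
where $C_\kappa$ depends only on $\kappa$.
\end{theorem}

\begin{proof}
Feasibility was noted after \eqref{eq:control}. Take $\gamma=1-1/\kappa$ and $\delta=n^{-1/2}$, and let $C$ denote constants that depend only on $\kappa$. We may assume that $n$ is large.

We first bound $\Pi$. By the argument of Lemma~\ref{lem:id}, the $j$-th alternative is rejected with probability $\E[F_j(t(R^{(j)}))]$, where $R^{(j)}\geq R$ is computed with its p-value set to zero. Hence
\[
\Pi\geq m_1\E[F(t(R))]\geq y^*\,\E[\min(1,R/r^*)].
\]
The proof of Lemma~\ref{lem:tail} applies unchanged, and it gives $\Pro(R<(1-x)r^*)\leq\min(1,8\kappa^2/(x^2r^*))$ for $0<x<1$. Integrating over $x$ yields $\Pi\geq(1-C\delta)y^*$.

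Next we reduce the competitor to a threshold rule. By equivariance, we may assign the $m$ densities to the hypotheses by a uniformly random permutation. Condition on the p-values and the randomization, and suppose that $p_a<p_b$, with $b$ rejected and $a$ not. Pair each assignment in which $a$ is null and $b$ has density $f_j$ with the one in which they are exchanged. Their posterior weights are in the ratio $f_j(p_b):f_j(p_a)$, and $f_j(p_b)\leq f_j(p_a)$. So rejecting $a$ in place of $b$ makes $\V$ stochastically smaller and leaves $R$ unchanged. We may therefore assume that the competitor rejects the p-values that are at most some random threshold $\tau$.

Let $S$ be the counting process of the null p-values, or that of the alternative ones. We claim that
\begin{equation}\label{eq:peel}
\E\Big[\sup_u\big(|S(u)-\bar S(u)|-\delta\bar S(u)\big)\Big]\leq C/\delta=C\delta n .
\end{equation}
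Let $M_k$ be the supremum of $|S-\bar S|$ on $\{\bar S\leq2^k\delta^{-2}\}$. By \eqref{eq:max}, $\E[M_k^4]\leq C4^k\delta^{-4}$. The supremum in \eqref{eq:peel} is at most $M_0+\sum_{k\geq1}(M_k-2^{k-1}/\delta)_+$. The $k$-th term has mean at most $\E[M_k^4]/(2^{k-1}/\delta)^3\leq C2^{-k}/\delta$, and $\E[M_0]\leq C/\delta$. This proves the claim.

Put $x=\max(1,\E[\tau]/u^*)$. Evaluating \eqref{eq:peel} at $\tau$ and using the concavity of $F$ and $G$, we find
\[
\E[\T]\leq(1+C\delta)\,xy^*,\qquad \E[R]\leq(1+C\delta)\,xr^*.
\]
If $x>1$, we also find $\E[\V]\geq(1-C\delta)xv^*$. Since $(\V)_\kappa\geq(\V-\kappa+1)_+^\kappa$, inequality \eqref{eq:holder} gives
\[
\E[\V]\leq\kappa-1+\pi_0\alpha\,s(\E[R])\leq(1+C\delta)\,x^\gamma v^*.
\]
It follows that $x\leq1+C\delta$, and so $\E[\T]\leq(1+C\delta)y^*$. Together with the bound on $\Pi$, this completes the proof.
\end{proof}

\section{Conclusion}
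For independent tests with a decreasing alternative density, the exponent of a scaled step-up procedure determines the moments of the SFDP for which it is asymptotically optimal. They are the moments of order at least $1/(1-\gamma)$. The Bonferroni procedure is optimal from the first moment on, the square root procedure from the second, and the LSU procedure for none. Choosing an exponent thus amounts to deciding how heavily an occasional long list of false discoveries should be penalized.

Independence matters here more than it does for the SEV. If all hypotheses are null and share one uniform p-value, then $\SU_\gamma$ has $\sev^{(\kappa)}\sim\alpha m^{(\kappa-1)(1-\gamma)}$, which is unbounded for $\kappa\geq2$ and $\gamma<1$. We leave open how much dependence the optimality can tolerate.

\end{document}
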